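# One Potential Suffices: A Short Convergence Proof for Gluon

Claude

*Autonomous unpublished manuscript*

## Abstract

Gluon is a layer-wise optimizer based on linear minimization oracles (LMOs) that includes Muon and Scion as special cases. Shulgin (2026) proves that it converges at rate $\tilde{\mathcal O}(K^{-1/4})$ under layer-wise $(L^0,L^1)$-smoothness, in arbitrary norms and with schedules that do not depend on the horizon. That proof unrolls the momentum error and relies on two imported lemmas about sums of products. We give a short, self-contained proof that does neither. We add to the objective a multiple of the distance between the gradient and its *noiseless* moving average. The resulting potential telescopes, and the noise is bounded by a one-line induction. The theorem is recovered in full, with smaller constants. We also shorten the proofs of its deterministic counterpart and of the stochastic guarantee for inexact Muon.

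## 1 Introduction

Muon (Jordan et al., 2024) and Scion (Pethick et al., 2025a) train a neural network by moving each layer along a steepest-descent direction for a norm suited to that layer. The Gluon framework of Riabinin et al. (2026) analyzes these methods under a layer-wise form of the $(L^0,L^1)$-smoothness of Zhang et al. (2020). It forms Chapter 6 of the dissertation of Shulgin (2026), which we call *the thesis*.

The thesis collects six papers and does not single out one theorem. We take as its main result the convergence theorem for Gluon in Section 6.4. This has a deterministic form, displayed in the introduction of the thesis, and a stochastic form, whose proof is much harder. We also cover the two main theorems on inexact Muon in Section 7.3. The results of Chapters 2–5 concern other algorithms and are not treated here.

The stochastic theorem combines three difficulties. The momentum weight changes with time, so unrolling the momentum does not produce a geometric series. The smoothness bound depends on the gradient, so the momentum error involves all earlier gradient norms. Finally, noise cancels in the Euclidean norm, whereas smoothness is measured in an arbitrary one. We show that one potential function handles all three.

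### 1.1 Contributions

- **A short proof of the stochastic theorem.** Beyond the usual descent inequality, which we also prove, the argument needs only two one-step recursions and the harmonic sum (Theorem 3.2).
- **One argument for both deterministic bounds.** Comparing the adaptive radii with fixed ones gives both complexity bounds of the thesis, with the same constants (Theorem 3.1).
- **Extensions.** The same potential covers arbitrary initial radii (Corollary 3.3) and inexact oracles (Theorem 3.4).

No outside result is used in the proofs. The rates themselves are not new.

### 1.2 Related work

**Proofs by unrolling.** Cutkosky and Mehta (2020) analyze normalized SGD by expanding the momentum error into a noise sum and a drift sum. For constant parameters this is short, and it extends to general norms (Kovalev, 2025; Hübler et al., 2026). Hübler et al. (2024) treat decaying schedules under Euclidean $(L^0,L^1)$-smoothness using technical estimates on sums of products. The thesis follows their argument and imports those estimates. A sum-product estimate also appears in the recent analysis of Sadiev et al. (2026).

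**Proofs by potentials.** The closest precedent for our argument is Khirirat et al. (2024). For normalized error feedback with exact gradients, they add an unsquared error norm to the objective, weighted by the stepsize divided by the contraction rate. Our potential has the same shape. He et al. (2025) give a potential proof for the schedules used here, but in the Euclidean $L$-smooth setting. Pethick et al. (2025b) use a recursion for the squared Euclidean norm of the whole momentum error. This places a norm-equivalence factor on the smoothness constants, which the Gluon theorem does not have.

**Borrowed ingredients.** Our descent inequality is standard (Cutkosky and Mehta, 2020, 2021). Liu et al. (2020) compare momentum with its noiseless version for unnormalized SGD. Inductive variance bounds for moving averages are also standard (Mokhtari et al., 2020). Our step is to put only the noiseless part of the error into the potential, with a decreasing weight. We are not aware of an earlier proof of the theorem along these lines.

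## 2 Problem and assumptions

We minimize a continuously differentiable function $f$ on $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_p$, where each $\mathcal S_i$ is a space of matrices with the trace inner product. We assume that $\Delta^0:=f(X^0)-\inf f$ is finite.

Each layer has its own norm $\|\cdot\|$ and dual norm $\|\cdot\|_\star$. The argument of a norm identifies the layer. We write $\|\cdot\|_2$ for the Euclidean norm and fix $\rho_i$ such that $\|\cdot\|_\star\le\rho_i\|\cdot\|_2$ on $\mathcal S_i$. The two assumptions are those of the thesis.

**Assumption 2.1 (Layer-wise smoothness).** There are constants $L_i^0,L_i^1\ge0$ such that, for all $i$ and all $X,Y\in\mathcal S$,

$$
\|\nabla_i f(X)-\nabla_i f(Y)\|_\star\le\big(L_i^0+L_i^1\|\nabla_i f(X)\|_\star\big)\|X_i-Y_i\|.
$$

**Assumption 2.2 (Bounded variance).** For all $i$ and $X$,

$$
\mathbb E\,\nabla_i f_\xi(X)=\nabla_i f(X),\qquad \mathbb E\|\nabla_i f_\xi(X)-\nabla_i f(X)\|_2^2\le\sigma^2 .
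$$

**The algorithm.** Gluon draws independent samples $\xi^k$ and sets $G^k=\nabla f_{\xi^k}(X^k)$. Its momentum is

$$
M^0=G^0,\qquad M^k=(1-\alpha_k)M^{k-1}+\alpha_kG^k\quad(k\ge1),
$$

where $\alpha_k\in(0,1]$. In the notation of the thesis, $\beta^k=1-\alpha_k$. Given radii $t_i^k$, the update is

$$
X_i^{k+1}=X_i^k+t_i^kD_i^k,\qquad D_i^k\in\operatorname*{argmin}_{\|D\|\le1}\langle M_i^k,D\rangle, \tag{1}
$$

with ties broken measurably. *Deterministic Gluon* uses $M^k=\nabla f(X^k)$ in (1).

**Notation.** Sums over $i$ run over all layers, and $K\ge1$ is an integer. We abbreviate

$$
g_i^k:=\nabla_i f(X^k),\qquad \ell_i^k:=L_i^0+L_i^1\|g_i^k\|_\star .
$$

## 3 Main theory and results

All proofs are in Appendix A.

### 3.1 Deterministic case

The adaptive radii are $t_i^k=\|g_i^k\|_\star/\ell_i^k$. For them to be defined, we take $L_i^0+L_i^1>0$ and set $t_i^k=0$ when $g_i^k=0$.

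**Theorem 3.1.** *Let Assumption 2.1 hold. Fix $\varepsilon>0$ and weights $c_i>0$, and put $A=\sum_ic_i^2L_i^0$ and $B=\max_ic_iL_i^1$. Deterministic Gluon with the adaptive radii satisfies*

$$
\min_{0\le k<K}\sum_ic_i\|g_i^k\|_\star\le\varepsilon
\qquad\text{whenever}\qquad
K\ge\frac{2\Delta^0A}{\varepsilon^2}+\frac{2\Delta^0B}{\varepsilon}.
$$

**Comparison to the thesis.** Let $\lambda$ be the harmonic mean of $L_1^1,\dots,L_p^1$. The weights $c_i=\lambda/L_i^1$ give $A=\lambda^2\sum_iL_i^0/(L_i^1)^2$ and $B=\lambda$, which is Theorem 6.4.1 of the thesis. The weights $c_i=1$ give the remaining part of its appendix version, Theorem F.4.1.

### 3.2 Stochastic case

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. Run Gluon with*

$$
\alpha_k=(k+1)^{-1/2},\qquad t_i^k=\tau_i(k+1)^{-3/4}, \tag{2}
$$

*where $\tau_i>0$ and $\tau_iL_i^1\le 2/5$. Then*

$$
\frac1K\sum_{k=0}^{K-1}\sum_i\Big(1-\tfrac52\tau_iL_i^1\Big)\tau_i\,\mathbb E\|g_i^k\|_\star
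\le\frac{\Delta^0+(1+\log K)\sum_i\big(2\sigma\rho_i\tau_i+\tfrac52L_i^0\tau_i^2\big)}{K^{1/4}}. \tag{3}
$$

**Comparison to the thesis.** Theorem 6.4.3 of the thesis suppresses constants, including the $\rho_i$, and logarithms. Its precise form is Theorem F.5.4. When all $L_i^1=0$, that theorem bounds $\min_{k<K}\sum_i\tau_i\mathbb E\|g_i^k\|_\star$ by

$$
\frac1{K^{1/4}}\Big(\Delta^0+\sum_i\Big[\sigma\rho_i\tau_i\big(7+2\sqrt2\,e\log K\big)+L_i^0\tau_i^2\big(\tfrac{87}2+14\log K\big)\Big]\Big).
$$

When all $L_i^1>0$ and $\tau_i=1/(12L_i^1)$, it gives twice this bound.

Both statements follow from (3). A minimum is at most an average, and the factor $1-\frac52\tau_iL_i^1$ equals $1$ in the first case and $19/24>1/2$ in the second. Theorem 3.2 also allows $L_i^1$ to vanish for only some layers.

**Commentary on the proof.** Let $m^k$ be the moving average of the *true* gradients along the actual trajectory. Our potential is

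$$
\Phi^k=f(X^k)+2\sum_i\frac{t_i^k}{\alpha_k}\,b_i^k,\qquad b_i^k=\|g_i^k-m_i^{k-1}\|_\star . \tag{4}
$$

We call $b_i^k$ the *lag*. It costs at most $2t_i^kb_i^k$ in the descent of $f$. Averaging removes the fraction $\alpha_k$ of the lag, which lowers $\Phi^k$ by exactly this amount. Hence we never need to know how large the lag is. The cancellation requires only that $t_i^k/\alpha_k$ be nonincreasing.

The noise must stay out of (4). With $M$ in place of $m$, the triangle inequality would add a term of order $t_i^k\sigma\rho_i$ at each step, and the final bound would not tend to zero. Table 1 shows what the potential replaces.

| Task | Thesis, Appendix F.5 | This paper |
|---|---|---|
| Momentum error | Unrolled into sums of products | Two one-step recursions |
| Noise | Imported bound on a sum of square roots of such sums (Lemma F.2.5(i)) | Induction using $\sqrt{k+1}-1\le\sqrt k$ |
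| Drift from $L^0$ | Imported double-sum bound (Lemma F.2.5(ii)) | Cancellation in $\Phi^k$ |
| Drift from $L^1$ | Exchange of sums, then an imported exponential bound (Lemma F.2.4) | The same cancellation |

*Table 1: The two proofs of the stochastic theorem. The imported bounds come from Hübler et al. (2024).*

### 3.3 Extensions

**Arbitrary initial radii.** The main text of the thesis leaves $\tau_i$ unspecified, while its proof takes $\tau_i=1/(12L_i^1)$. The rate in fact holds for every choice, with a constant depending on the products $\tau_iL_i^1$.

**Corollary 3.3.** *Let Assumptions 2.1 and 2.2 hold with all $L_i^1>0$. Run Gluon with (2) and any $\tau_i>0$. Put $a=\max_i\tau_iL_i^1$ and $R=\sum_iL_i^0/(L_i^1)^2$. Then*

$$
\frac1K\sum_{k=0}^{K-1}\sum_i\tau_i\,\mathbb E\|g_i^k\|_\star
\le\frac2{K^{1/4}}\Big[\Delta^0+(1+\log K)\Big(2\sigma\sum_i\rho_i\tau_i+5a^2e^{20a^2}(\Delta^0+R)\Big)\Big].
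$$

This is a layer-wise analogue of Theorem 2 of Hübler et al. (2024). Its proof uses their division of the run into two phases.

**Inexact oracles.** Chapter 7 of the thesis, based on Shulgin et al. (2026), considers $p=1$, $L^0=L$ and $L^1=0$. It replaces $D^k$ in (1) by a direction $\hat D^k$ with $\|\hat D^k-D^k\|\le\delta_k<1$. As in the proof given there, the momentum starts at the first stochastic gradient.

**Theorem 3.4.** *In this setting, let Assumptions 2.1 and 2.2 hold, and take constant parameters $t^k=\gamma>0$, $\alpha_k=\alpha\in(0,1)$ and $\delta_k=\delta$. Then*

$$
\frac{1-\delta}K\sum_{k=1}^{K}\mathbb E\|g^k\|_\star
\le\frac{\Delta^0}{K\gamma}+2\rho\sigma\Big(\frac1{\alpha K}+\sqrt\alpha\Big)+L\gamma(1+\delta)\Big(\frac{3-\delta}2+\frac2\alpha\Big).
$$

This implies Theorem 7.3.7 of the thesis, which has $(7+3\delta)/2$ in place of $(3-\delta)/2$. Qian and Richtárik (2026, Theorem 3.6) obtain comparable constants under a more general oracle model.

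## 4 Conclusion and future work

The convergence theorem for Gluon needs no explicit formula for the momentum error. The lag telescopes against the objective in the norm of each layer, and only the noise requires Euclidean structure.

The potential inequality (8) below holds on every sample path and makes no assumption on the noise. To treat another noise model, such as heavy tails, one would therefore only need to replace Step 3 of the proof and rebalance the schedules. Our argument keeps the factor $\log K$ of the original theorem and does not decide whether it is necessary.

## References

- A. Cutkosky and H. Mehta (2020). Momentum improves normalized SGD. *ICML*. arXiv:2002.03305.
- A. Cutkosky and H. Mehta (2021). High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*.
- C. He, Z. Lu, D. Sun, and Z. Deng (2025). Complexity of normalized stochastic first-order methods with momentum under heavy-tailed noise. arXiv:2506.11214.
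- F. Hübler, T. Pethick, and S. Sra (2026). Free heavy-tailed lunch for Muon: A theoretical justification of empirical success. arXiv:2606.14560.
- F. Hübler, J. Yang, X. Li, and N. He (2024). Parameter-agnostic optimization under relaxed smoothness. *AISTATS*. arXiv:2311.03252.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- S. Khirirat, A. Sadiev, A. Riabinin, E. Gorbunov, and P. Richtárik (2024). Error feedback under $(L_0,L_1)$-smoothness: Normalization and momentum. arXiv:2410.16871.
- D. Kovalev (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
- Y. Liu, Y. Gao, and W. Yin (2020). An improved analysis of stochastic gradient descent with momentum. *NeurIPS*. arXiv:2007.07989.
- A. Mokhtari, H. Hassani, and A. Karbasi (2020). Stochastic conditional gradient methods: From convex minimization to submodular maximization. *JMLR*.
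- T. Pethick et al. (2025a). Training deep learning models with norm-constrained LMOs. *ICML*.
- T. Pethick et al. (2025b). Generalized gradient norm clipping & non-Euclidean $(L_0,L_1)$-smoothness. arXiv:2506.01913.
- X. Qian and P. Richtárik (2026). Convergence analysis of Muon-type methods with inexact LMO in the degenerate case. arXiv:2606.21581.
- A. Riabinin, E. Shulgin, K. Gruntkowska, and P. Richtárik (2026). From Muon to Gluon: Bridging theory and practice of LMO-based optimizers for LLMs. *ICML*.
- A. Sadiev, A. Maranjyan, I. Ilin, and P. Richtárik (2026). Ringmaster LMO: Asynchronous linear minimization oracle momentum method. arXiv:2605.18174.
- E. Shulgin (2026). *Understanding Practical Optimization in Machine Learning*. PhD dissertation, KAUST. arXiv:2610.35209.
- E. Shulgin, S. AlRashed, F. Orabona, and P. Richtárik (2026). Beyond the ideal: Analyzing the inexact Muon update. *AISTATS*.
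- J. Zhang, T. He, S. Sra, and A. Jadbabaie (2020). Why gradient clipping accelerates training: A theoretical justification for adaptivity. *ICLR*.

## Appendix A Proofs

Sections A.1 and A.3 together form the entire proof of the stochastic theorem.

### A.1 The descent inequality

**Lemma A.1.** *Under Assumption 2.1, a step (1) with any $M^k$ and any radii $t_i^k\ge0$ satisfies*

$$
\|g_i^{k+1}-g_i^k\|_\star\le t_i^k\ell_i^k, \tag{5}
$$

$$
f(X^{k+1})\le f(X^k)+\sum_it_i^k\Big(-\|g_i^k\|_\star+2\|g_i^k-M_i^k\|_\star+\tfrac12t_i^k\ell_i^k\Big). \tag{6}
$$

*Proof.* Let $Y_s=X^k+s(X^{k+1}-X^k)$ for $s\in[0,1]$. Assumption 2.1 gives $\|\nabla_if(Y_s)-g_i^k\|_\star\le s\,t_i^k\ell_i^k$. At $s=1$ this is (5). Integrating along the segment gives

$$
f(X^{k+1})-f(X^k)=\int_0^1\sum_it_i^k\langle\nabla_if(Y_s),D_i^k\rangle\,ds
\le\sum_it_i^k\Big(\langle g_i^k,D_i^k\rangle+\tfrac12t_i^k\ell_i^k\Big).
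$$

Dropping indices, we have $\langle M,D\rangle=-\|M\|_\star$ and $\|D\|\le1$. Hence

$$
\langle g,D\rangle\le-\|M\|_\star+\|g-M\|_\star\le-\|g\|_\star+2\|g-M\|_\star .\qquad\blacksquare
$$

### A.2 Proof of Theorem 3.1

By (6) with $M^k=g^k$, step $k$ decreases $f$ by at least $\sum_iq_i(t_i^k)$, where

$$
q_i(s)=s\|g_i^k\|_\star-\tfrac12s^2\ell_i^k .
$$

The adaptive radius maximizes $q_i$. We may therefore replace it in this lower bound by $\theta c_i$, where $\theta=(A/\varepsilon+B)^{-1}$. Writing $S_k=\sum_ic_i\|g_i^k\|_\star$, we get

$$
f(X^k)-f(X^{k+1})\ge\theta S_k-\tfrac12\theta^2(A+BS_k).
$$

If $S_k>\varepsilon$, then $A+BS_k\le S_k/\theta$, so the decrease exceeds $\theta\varepsilon/2$. This cannot happen at all $K$ steps, because $K\theta\varepsilon/2\ge\Delta^0$. $\blacksquare$

### A.3 Proof of Theorem 3.2

**Step 1) Separate the lag from the noise.** Put $m^{-1}=g^0$ and, for $k\ge0$,

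$$
m^k=(1-\alpha_k)m^{k-1}+\alpha_kg^k,\qquad N^k=M^k-m^k,\qquad b_i^k=\|g_i^k-m_i^{k-1}\|_\star .
$$

Then $b_i^0=0$ and $\|g_i^k-m_i^k\|_\star=(1-\alpha_k)b_i^k$. The triangle inequality and (5) give

$$
\|g_i^k-M_i^k\|_\star\le b_i^k+\|N_i^k\|_\star,\qquad
b_i^{k+1}\le(1-\alpha_k)b_i^k+t_i^k\ell_i^k . \tag{7}
$$

**Step 2) Cancel the lag.** The weights $w_i^k=t_i^k/\alpha_k=\tau_i(k+1)^{-1/4}$ are nonincreasing. The second inequality in (7) therefore yields

$$
w_i^{k+1}b_i^{k+1}\le w_i^kb_i^k-t_i^kb_i^k+w_i^kt_i^k\ell_i^k .
$$

Insert the first inequality of (7) into (6), and add twice the last display for each $i$. The terms $\pm2t_i^kb_i^k$ cancel. For $\Phi^k=f(X^k)+2\sum_iw_i^kb_i^k$, this leaves

$$
\Phi^{k+1}\le\Phi^k+\sum_it_i^k\Big(-\|g_i^k\|_\star+2\|N_i^k\|_\star+\big(2w_i^k+\tfrac12t_i^k\big)\ell_i^k\Big). \tag{8}
$$

**Step 3) Bound the noise.** We have $N^0=G^0-g^0$ and, for $k\ge1$,

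$$
N^k=(1-\alpha_k)N^{k-1}+\alpha_k(G^k-g^k).
$$

The last term has mean zero given $\xi^0,\dots,\xi^{k-1}$, and these samples determine $N^{k-1}$. Thus $v_k=\mathbb E\|N_i^k\|_2^2$ satisfies

$$
v_0\le\sigma^2,\qquad v_k\le(1-\alpha_k)^2v_{k-1}+\alpha_k^2\sigma^2 . \tag{9}
$$

We claim that $v_k\le\alpha_k\sigma^2$. This holds at $k=0$. The inequality $\sqrt{k+1}-1\le\sqrt k$ says that $(1-\alpha_k)\alpha_{k-1}\le\alpha_k$, so by induction

$$
v_k\le\big((1-\alpha_k)\alpha_k+\alpha_k^2\big)\sigma^2=\alpha_k\sigma^2 .
$$

By Jensen's inequality, $\mathbb E\|N_i^k\|_\star\le\rho_i\sigma\sqrt{\alpha_k}$.

**Step 4) Sum.** The first $K$ steps stay in a fixed bounded set, so all expectations below are finite. The schedules (2) satisfy

$$
t_i^k\sqrt{\alpha_k}=\frac{\tau_i}{k+1},\qquad (t_i^k)^2\le t_i^kw_i^k=\frac{\tau_i^2}{k+1}.
$$

Take expectations in (8) and sum over $k<K$. Since $\Phi^0=f(X^0)$ and $\Phi^K\ge\inf f$,

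$$
\sum_{k=0}^{K-1}\sum_it_i^k\,\mathbb E\|g_i^k\|_\star
\le\Delta^0+\sum_{k=0}^{K-1}\sum_i\frac{2\sigma\rho_i\tau_i+\frac52\tau_i^2\,\mathbb E\ell_i^k}{k+1}. \tag{10}
$$

Because $\tau_i/(k+1)\le t_i^k$, the part of each summand that contains $L_i^1$ is at most $\frac52\tau_iL_i^1\,t_i^k\,\mathbb E\|g_i^k\|_\star$. Move these terms to the left, where the coefficients $1-\frac52\tau_iL_i^1$ are nonnegative.

Finally, use $t_i^k\ge\tau_iK^{-3/4}$ on the left and $\sum_{k<K}(k+1)^{-1}\le1+\log K$ on the right. Dividing by $K^{1/4}$ gives (3). $\blacksquare$

### A.4 Proof of Corollary 3.3

Inequality (10) was derived without any upper bound on $\tau_i$. We claim that, for all $i$ and $k$,

$$
\frac{5\tau_i^2\,\ell_i^k}{2(k+1)}\le\frac12t_i^k\|g_i^k\|_\star+\frac{5\tau_i^2\,e^{20a^2}\ell_i^0}{2(k+1)}. \tag{11}
$$

If $(k+1)^{1/4}\ge5a$, this follows from $\frac52\tau_i^2L_i^1/(k+1)\le\frac12t_i^k$ and $L_i^0\le\ell_i^0$. Otherwise, use the bound $\ell_i^{j+1}\le(1+L_i^1t_i^j)\ell_i^j$, which follows from (5). It gives

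$$
\ell_i^k\le\ell_i^0\exp\Big(a\sum_{j=1}^kj^{-3/4}\Big)\le\ell_i^0e^{4ak^{1/4}}\le\ell_i^0e^{20a^2},
$$

and (11) holds again.

To bound the initial gradient, let $S=\sum_i\|g_i^0\|_\star/L_i^1$. Apply (6) to a trial step from $X^0$ with momentum $g^0$ and radii $1/L_i^1$. This gives $\Delta^0\ge S-\frac12(R+S)$. Therefore

$$
\sum_i\tau_i^2\ell_i^0\le a^2(R+S)\le2a^2(\Delta^0+R).
$$

Insert (11) and this bound into (10). Move the gradient terms to the left and finish as in Step 4. $\blacksquare$

### A.5 Proof of Theorem 3.4

The inexact direction satisfies $\|\hat D^k\|\le1+\delta_k$ and $\langle g^k,\hat D^k\rangle\le\langle g^k,D^k\rangle+\delta_k\|g^k\|_\star$. The proof of Lemma A.1 therefore gives $\|g^{k+1}-g^k\|_\star\le Lt^k(1+\delta_k)$ and

$$
f(X^{k+1})\le f(X^k)+t^k\Big(-(1-\delta_k)\|g^k\|_\star+2\|g^k-M^k\|_\star+\tfrac L2t^k(1+\delta_k)^2\Big). \tag{12}
$$

For $M^k=g^k$, summing (12) gives the deterministic Theorem 7.3.2 of the thesis, by the same argument as there:

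$$
\min_{k<K}\|g^k\|_\star\le\frac{\Delta^0+\frac L2\sum_{k<K}(t^k)^2(1+\delta_k)^2}{\sum_{k<K}t^k(1-\delta_k)}.
$$

Now take constant parameters and put $d=L\gamma(1+\delta)$. Steps 1 and 2 of Section A.3 apply with the constant weight $w^k=\gamma/\alpha$, with $d$ in place of $t^k\ell^k$ in (7), and with (12) in place of (6). They give

$$
\Phi^{k+1}\le\Phi^k+\gamma\Big(-(1-\delta)\|g^k\|_\star+2\|N^k\|_\star+d\Big(\frac{1+\delta}2+\frac2\alpha\Big)\Big). \tag{13}
$$

Since $(1-\alpha)^2\alpha+\alpha^2\le\alpha$, induction in (9) gives $v_k\le\sigma^2\big(\alpha+(1-\alpha)^{2k}\big)$. Hence

$$
\sum_{k=0}^{K-1}\mathbb E\|N^k\|_\star\le\rho\sigma\Big(K\sqrt\alpha+\frac1\alpha\Big).
$$

In (13), use $\|g^k\|_\star\ge\|g^{k+1}\|_\star-d$. This shifts the gradient index and changes $(1+\delta)/2$ to $(3-\delta)/2$. Taking expectations, summing over $k<K$ and dividing by $K\gamma$ proves the theorem. $\blacksquare$
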